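# Consensus over switching signed digraphs: a dichotomy for networks of arbitrary size, and the tolerance to weight imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching among finitely many "repelling" signed Laplacians is known to give consensus when they are normal and generate eventually positive flows. We replace normality by a condition that is necessary and sufficient if it has to work for every number of agents. Take a finite set of Laplacians with eventually positive flows, and let each act on any group of agents. Consensus holds for every population size and every jointly connected switching signal with a dwell time if and only if either none of the Laplacians has a negative weight, or all have positive semidefinite symmetric part. An analogous dichotomy governs boundedness in discrete time.

For a fixed number $N$ of agents in continuous time, we give a consensus condition that needs neither normality, nor weight balance, nor connectivity of the individual graphs. A jointly connected Laplacian with dissipation margin $\mu$ tolerates time-varying relative weight errors of size $(\mu/4000)^{N-1}$. For $\mu\le 1/2$, errors of size $(10\mu)^{N-1}$ can cause divergence.

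## I. Introduction

Negative weights in a consensus network model antagonism between agents. With the "repelling" Laplacian [2], every agreement state remains an equilibrium, but stability can be lost. For fixed undirected graphs, consensus is characterized by eventual positivity [3].

Fontan, Wang, Hong, Shi and Altafini [1] extended this approach to directed and switching graphs. Their main time-varying theorem gives consensus under arbitrary switching when all Laplacians are normal and have eventually positive flows. They note that the proof, in the style of [4], only needs the symmetric parts to be positive semidefinite of corank 1. They also give polynomial Lyapunov tests for weight balanced families. All these conditions are only sufficient, and all require every graph to be weight balanced and strongly connected.

For nonnegative weights, Hendrickx and Tsitsiklis [5] need only cut-balance and connectivity of the accumulated graph. Their theorem has been extended to the "opposing" signed Laplacian [6], which cannot diverge. Other sufficient conditions that admit repelling weights come from inequalities on the weights [7] or from contraction in a seminorm [8]. These results leave two questions open:

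1. Which sets of signed Laplacians remain safe whatever the number of agents and whichever agents they act on?
2. For a given number of agents, how far can one move away from normality and weight balance?

Theorem 3 answers the first question for Laplacians with eventually positive flows, under jointly connected switching with a dwell time. There are exactly two safe classes: nonnegative weights, and positive semidefinite symmetric part. A set contained in neither class can be made to diverge. In particular, if such a Laplacian has one negative weight and any weight imbalance, then switching among its own copies diverges in a large enough population.

Theorem 5 answers the second question in continuous time, for Laplacians with a dissipation margin $\mu\le1/2$. The largest tolerable relative error is $(c\mu)^{N-1}$, with $c$ between two absolute constants. The theorem contains the normality theorem of [1]. It also covers families with no homogeneous polynomial Lyapunov function of any degree.

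The sufficiency half of Theorem 3 rests mostly on [5] and on paracontraction [9]. The necessity half and the tolerance bounds are, to our knowledge, new. Our proof of the tolerance bound estimates the length of trajectories. Such estimates are known for finite sets of matrices with convergent products [10], for nonnegative averaging systems [11], and for relaxed projections [12]. From that literature we borrow the idea of an induction over time intervals on which the system nearly splits. The dichotomy was suggested by Krivine's theorem on $\ell_p$ spaces [13], which the proofs do not use. Loss of stability with network size is also known for higher-order agents [14].

Section II fixes notation. Sections III and IV treat time-invariant and time-varying networks of arbitrary size. Section V treats a fixed number of agents, and Section VI bipartite consensus. The proofs are collected in the appendices.

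## II. Preliminary material

*Notation.* We write $[N]=\{1,\dots,N\}$. The vector $\mathbf 1_S$ is the indicator of $S$, $e_i=\mathbf 1_{\{i\}}$, and $x_S$ is the restriction of $x$ to $S$. In any dimension, $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The Euclidean norm and its operator norm are $\|\cdot\|$, and "psd" means positive semidefinite. Scalar functions act on vectors entrywise. We put $|L|=\sum_{i,j}|L_{ij}|$, so that $\|Ly\|_1\le|L|\,\|y\|_\infty$.

### A. Signed Laplacians and eventual positivity

A *Laplacian* is a real square matrix $L$ of size at least 2 with $L\mathbf 1=0$. Its *weights* are $A_{ij}=-L_{ij}$ for $i\ne j$. We call $L$

- *cooperative* if all its weights are nonnegative;
- *dissipative* if $L+L^\top$ is psd;
- *weight balanced* if $L^\top\mathbf 1=0$.

A dissipative Laplacian is weight balanced, since $\mathbf 1^\top(L+L^\top)\mathbf 1=0$ forces $(L+L^\top)\mathbf 1=0$.

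We call $L$ an *EEP Laplacian* if $-L$ is eventually exponentially positive, that is, $e^{-Lt}>0$ entrywise for all large $t$. Equivalently, $e^{-Lt}\to\mathbf 1v^\top$ with $v>0$ [1, Thm. 4]. Such an $L$ is irreducible and has positive trace. If it is also normal, then $L+L^\top$ is psd of corank 1 [1, Cor. 1].

### B. Time-varying consensus

Let $L(\cdot)$ be a locally integrable Laplacian-valued function, and consider

$$\dot x=-L(t)x,\qquad x\in\mathbb R^N. \tag{1}$$

The system *achieves consensus* if every solution converges to a multiple of $\mathbf 1$. It is *jointly connected* if the pairs $\{i,j\}$ with $\int_0^\infty(|L_{ij}|+|L_{ji}|)\,dt=\infty$ form a connected graph on $[N]$.

A *switching signal* is a piecewise constant $L(\cdot)$ with finitely many switches in each bounded interval. It *has a dwell time* if the intervals between switches are bounded below by some $\tau>0$. A finite set of Laplacians is a *consensus set* if every switching signal in it achieves consensus.

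**Theorem 1** ([1, Thm. 7]). *Every finite set of normal EEP Laplacians of a common size is a consensus set.*

**Lemma 1** ([5, Thm. 1 and Prop. 1(e)]). *Consider finitely many cooperative Laplacians, in each of whose graphs every weakly connected component is strongly connected. Every jointly connected switching signal among them achieves consensus.*

## III. Time-invariant signed digraphs

### A. Problem formulation

Let $\mathbb L$ be a finite set of nonzero Laplacians of sizes at most $n$, and let $N\ge n$.

**Definition 1.** A *copy* of a $k\times k$ matrix $L\in\mathbb L$ is the $N\times N$ Laplacian that acts as $L$ on an ordered list of $k$ distinct agents and is zero elsewhere. These agents form its *support*. A *network* is a nonnegative linear combination of copies of members of $\mathbb L$.

**Problem of interest:** for which $\mathbb L$ are all networks stable, for all $N$?

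We measure the failure of cooperativity, dissipativity and weight balance by

$$\nu=\max_{L\in\mathbb L}\max_{i\ne j}\frac{\max\{L_{ij},0\}}{|L|},\qquad 
\delta=\max_{L\in\mathbb L}\max_{\|y\|_\infty\le1}\frac{-y^\top Ly}{|L|},\qquad 
\beta=\max_{L\in\mathbb L}\frac{\|L^\top\mathbf 1\|_1}{|L|}.$$

Then $0\le\nu\le1/2$ and $0\le\delta,\beta\le1$.

### B. The dichotomy

**Theorem 2.** *Suppose some member of $\mathbb L$ has positive trace. The following are equivalent:*

*(i) all members of $\mathbb L$ are cooperative, or all are dissipative;*

*(ii) for every $N$ and every network $M$, the matrix $-M$ is marginally stable.*

*If (i) fails, a network with eigenvalue $-1$ exists whenever*

$$N\ge\frac{132\,n}{\delta^2\nu}\ln\frac2\nu. \tag{2}$$

*If in addition $\beta>0$, one also exists whenever*

$$N\ge n(4K+7),\qquad K=\left\lceil\min\left\{\frac n\nu\ln\frac2{\nu\beta},\ \frac3\beta\ln\frac2\nu\right\}\right\rceil. \tag{3}$$

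See Appendix A for the proof. The next example shows how mixing the two classes can fail.

**Example 1.** Let

$$L_1=\begin{bmatrix}2&-3&1\\-3&6&-3\\1&-3&2\end{bmatrix},\qquad L_2=\begin{bmatrix}1&-1\\-12&12\end{bmatrix}.$$

Both are EEP Laplacians: $L_1$ is symmetric with spectrum $\{0,1,9\}$, and $L_2$ is cooperative and irreducible. Place $L_1$ on $(1,2,3)$ and $(4,3,2)$, and place $L_2$ on $(1,2)$ and $(4,3)$. The sum of these four copies preserves the plane of vectors $(p,q,-q,-p)$. It acts there as

$$\begin{bmatrix}3&-5\\-16&26\end{bmatrix}.$$

The determinant is $-2$, so the network has a negative eigenvalue. $\square$

## IV. Consensus on time-varying signed digraphs

### A. Problem formulation

Normality is a condition on each graph separately, and it ignores the labels of the agents. We look for the weakest replacement that also survives embedding the graphs in larger populations.

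**Problem of interest:** for which $\mathbb L$ does jointly connected switching among copies give consensus, for all $N$?

### B. Continuous-time protocol

The following is our main result.

**Theorem 3.** *Let $\mathbb L$ be a finite set of EEP Laplacians. The following are equivalent:*

*(i) all members of $\mathbb L$ are cooperative, or all are dissipative;*

*(ii) for every $N$, every jointly connected switching signal among copies that has a dwell time achieves consensus.*

*Suppose moreover that $L+L^\top$ has corank 1 for each dissipative $L\in\mathbb L$. Then (i) is also equivalent to each of the following, which involve no dwell time:*

*(iii) for every $N$, every jointly connected switching signal in a finite set of networks achieves consensus;*

*(iv) for every $N$, every finite set of EEP networks is a consensus set.*

*If (i) fails and $N$ satisfies (2) or (3), some periodic jointly connected signal among copies has an exponentially diverging solution. So does some periodic signal among EEP networks.*

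See Appendix B for the proof. Theorem 1 is contained in (i)$\Rightarrow$(iv), with normal matrices and $N=n$.

**Remark 1.** The non-normal Laplacian of [1, Example 7] satisfies (i). Those of [1, Examples 4–6] do not, so each diverges under switching among its own copies for large $N$. The necessity of (i) depends on allowing all copies and all $N$. A particular finite set at a fixed $N$ can be a consensus set without satisfying it.

### C. Discrete-time protocol

Let $\mathbb W$ be a finite set of real square matrices with $W\mathbf 1=\mathbf 1$. A copy of $W$ acts as $W$ on an ordered list of distinct agents and as the identity on the others. Consider $x(t+1)=W(t)x(t)$, where each $W(t)$ is a copy of a member of $\mathbb W$.

**Theorem 4.** *All solutions are bounded, for every $N$ and every sequence of copies, if and only if either all members of $\mathbb W$ are nonnegative or $I-W^\top W$ is psd for all $W\in\mathbb W$. Otherwise, for some $N$, a periodic sequence has an exponentially diverging solution.*

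See Appendix B for the proof. The normal eventually stochastic matrices of [1, Thm. 8] belong to the second class.

## V. Sufficient conditions without weight balance

By Theorem 3, a fixed Laplacian with a negative weight cannot tolerate a fixed imbalance for all $N$. We now determine how the tolerance depends on $N$.

### A. Dissipation margin and tolerance

**Definition 2.** Let $0<\mu\le1$ and $\varepsilon\ge0$. A Laplacian $L$ is *$(\mu,\varepsilon)$-dissipative* if there are a Laplacian $L^0$ and a symmetric matrix $B$ such that

$$|L^0_{ij}|\le B_{ij}\quad(i\ne j),\qquad x^\top L^0x\ge\mu\sum_{i<j}B_{ij}(x_i-x_j)^2\quad\text{for all }x, \tag{4}$$

and $|L_{ij}-L^0_{ij}|\le\varepsilon B_{ij}$ for $i\ne j$. A function $L(\cdot)$ is $(\mu,\varepsilon)$-dissipative if this holds for almost all $t$, with $L,L^0,B$ locally integrable.

These Laplacians form a convex cone, and taking copies preserves $\mu$ and $\varepsilon$. If $L$ has size $n$ and $x^\top Lx\ge\lambda\|\Pi x\|^2$ with $\lambda>0$, the choice $B_{ij}=|L|$ shows that

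$$L\text{ is }\big(\lambda/(n|L|),\,0\big)\text{-dissipative}. \tag{5}$$

This applies to every normal EEP Laplacian.

**Theorem 5.** *Let $N\ge2$ and $0<\mu\le1$.*

*(a) Let $L(\cdot)$ be $(\mu,\varepsilon)$-dissipative with $\varepsilon\le(\mu/4000)^{N-1}$. Then every solution of (1) converges. Consensus is achieved if and only if (1) is jointly connected.*

*(b) If $\mu\le1/2$ and $\varepsilon\ge(10\mu)^{N-1}$, there is a constant, jointly connected, $(\mu,\varepsilon)$-dissipative Laplacian of size $N$ with a negative eigenvalue.*

See Appendix C for the proof. Part (a) allows infinitely many graphs, each of which may be disconnected, non-normal and unbalanced. It needs no dwell time and no uniformity in the connectivity.

### B. Critical population size

For a single Laplacian $L$ of size $n$, let $N^*(L)$ be the least $N\ge n$ at which some jointly connected switching signal among its copies fails to achieve consensus. Put $N^*(L)=\infty$ if there is none. Write $\nu(L)$ and $\beta(L)$ for the parameters of $\{L\}$.

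**Theorem 6.** *Let $\bar L$ be an EEP Laplacian. In each case below there are $c,C>0$ such that the stated bounds hold for all Laplacians $L$ sufficiently near $\bar L$, with $\ln(1/0)=\infty$.*

*(a) If $\bar L$ has a negative weight and $\bar L+\bar L^\top$ is psd of corank 1, then*
$$c\ln\frac1{\beta(L)}\le N^*(L)\le C\ln\frac1{\beta(L)}.$$

*(b) If $\bar L$ is cooperative and not weight balanced, then*
$$c\ln\frac1{\nu(L)}\le N^*(L)\le C\ln\frac1{\nu(L)}.$$

See Appendix C for the proof. By (a), the tolerance decays exponentially in $N$ near every normal EEP Laplacian with a negative weight.

**Remark 2.** Let $L$ be unbalanced of size $n$, and let $N\ge2n$. No $C^1$ homogeneous function $V$ that is positive off $\operatorname{span}(\mathbf 1)$ is nonincreasing along all copies of $L$.

To see this, average $V$ over permutations, as in [15]. Suppose $x$ is constant on a set $S$ of $n$ agents. The partial derivatives of $V$ at $x$ then have a common value $a$ on $S$. Evaluate the Lyapunov inequality at $x+ty$, with $y$ supported on $S$, divide by $t$, and let $t\downarrow0$. This gives $a\mathbf 1^\top Ly_S\ge0$ for all $y$, so $a=0$. Hence $\nabla V(\mathbf 1_{[n]})=0$, and Euler's identity gives $V(\mathbf 1_{[n]})=0$, a contradiction.

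Theorem 5 therefore certifies families that no homogeneous polynomial test can certify. It does not contain the Lyapunov tests of [1], which use the particular labeling of a given family.

## VI. Extension to bipartite consensus

Fix $s\in\{\pm1\}^N$ and let $D=\operatorname{diag}(s)$. As in [1], the substitution $z=Dx$ turns $\dot x=-DL(t)Dx$ into (1), and convergence to $\operatorname{span}(s)$ into consensus. Theorems 2–6 thus hold for the conjugated systems, with bipartite consensus of signature $s$ in place of consensus.

## VII. Conclusions

For EEP Laplacians that may act on any agents in populations of any size, the normality condition of [1] can be relaxed to dissipativity, given joint connectivity and a dwell time. Once a negative weight is present, it cannot be relaxed further. At a fixed size, a dissipation margin allows weight balance to be dropped, within a tolerance that is exponentially small in the number of agents. The quantitative results concern continuous time, and we do not claim that (2) is optimal.

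## Appendix A. Time-invariant digraphs

Rescale so that $|L|=1$ for all $L\in\mathbb L$. This does not change the set of networks.

**Lemma 2.** *Suppose some member of $\mathbb L$ has positive trace. Let $Z=-Z$ be a finite set of reals with $\bar z=\max Z>0$. If no network on $n|Z|$ agents has eigenvalue $-1$, there is an odd nondecreasing $g:Z\to\mathbb R$ with $g(\bar z)=1$ such that*

$$g(y)^\top Ly\ge0\quad\text{for all }L\in\mathbb L\text{ and all }y\text{ with entries in }Z. \tag{6}$$

*Proof.* Let $x$ take each value of $Z$ exactly $n$ times. By assumption, $-x$ is outside the cone generated by the finitely many vectors $Mx$, with $M$ a copy. Farkas' lemma gives $h$ with $h^\top x>0$ and $h^\top Mx\ge0$ for all copies $M$.

These inequalities are preserved when $h$ is averaged over the permutations that fix $x$. So we may take $h=g_0(x)$ for a function $g_0$ on $Z$. Every list of at most $n$ elements of $Z$ occurs in $x$ on distinct agents. Hence $g_0$ satisfies (6).

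The odd function $g(z)=g_0(z)-g_0(-z)$ also satisfies (6), as we see by adding the inequalities for $y$ and $-y$. It is nonzero because $g(x)^\top x=2h^\top x>0$.

Take $L$ of positive trace. Apply (6) to $y=z\mathbf 1+(z'-z)e_j$ and sum over $j$. Since $L\mathbf 1=0$, we obtain
$$(z'-z)\big(g(z')-g(z)\big)\operatorname{tr}L\ge0.$$
So $g$ is nondecreasing and $g(\bar z)>0$. Divide by $g(\bar z)$. $\square$

**Lemma 3.** *Let $g$ be as in Lemma 2 and let $\nu>0$. If $0,s\in Z$ and $\bar z\le(1+\nu/2)s$, then $g(s)\ge\nu/2$.*

*Proof.* Choose $L$ and $a\ne b$ with $L_{ab}=\nu$. Put $y_a=\bar z$, $y_b=0$, and $y_i=s$ otherwise. Then $u=Ly=L(y-s\mathbf 1)$ satisfies $\|u\|_1\le s$ and
$$u_a=(\bar z-s)L_{aa}-s\nu\le-s\nu/2.$$
Since $g(0)=0$ and $g(s)\ge0$, inequality (6) gives $0\le-s\nu/2+s\,g(s)$. $\square$

**Proof of Theorem 2.** Under (i), every $e^{-Mt}$ is a stochastic matrix or a Euclidean contraction, so (ii) holds.

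Suppose (i) fails, so that $\nu,\delta>0$. Isolated agents can always be added. It therefore suffices to find sets $Z$ of the required sizes on which the function $g$ of Lemma 2 cannot exist.

*Bound (2).* Put
$$R=\lceil2/\delta\rceil,\quad J=\lceil3\delta^{-1}\ln(2/\nu)\rceil,\quad s=\lceil4RJ/\nu\rceil,\quad H=s+2RJ,$$
and let $Z=\{-H,\dots,H\}$. Since $R\le3/\delta$ and $J\le4\delta^{-1}\ln(2/\nu)$,
$$|Z|\le11RJ/\nu\le132\,\delta^{-2}\nu^{-1}\ln(2/\nu).$$

Take $L$ and $y^*$ attaining $\delta$, and round $Ry^*$ to a nearest integer vector $y$. Then $\|y\|_\infty\le R$ and $|y_iy_j/R^2-y_i^*y_j^*|\le1/R$. So $u=Ly$ satisfies
$$\sum_iu_iy_i\le-\delta R^2/2,\qquad\sum_i|u_iy_i|\le R^2.$$

Fix an integer $t$ with $R\le t\le H-R$. Add the inequalities (6) for $j\mathbf 1+y$ and $j\mathbf 1-y$ over $|j|\le t$:

$$\sum_iu_i\sum_{j=-t}^t\big(g(j+y_i)-g(j-y_i)\big)\ge0. \tag{7}$$

Because $g$ is odd, for integers $0\le p\le R$ we have
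$$\sum_{j=-t}^t\big(g(j+p)-g(j-p)\big)=2\sum_{k=t-p+1}^{t+p}g(k).$$
The inner sum in (7) therefore equals $4y_i\bar g_i$ for some $\bar g_i\in[g(t-R),g(t+R)]$. As $g(t-R)\ge0$,
$$0\le\sum_iu_iy_i\bar g_i\le-\tfrac\delta2R^2g(t-R)+R^2\big(g(t+R)-g(t-R)\big).$$

Thus $g(t+R)\ge(1+\delta/2)\,g(t-R)$. Iterate this $J$ times, starting from $t-R=s$. Lemma 3 and $\ln(1+\delta/2)>\delta/3$ give the contradiction
$$1=g(H)\ge(1+\delta/2)^J\,\nu/2>1.$$

*Bound (3).* Put $q=\nu/n$ and $r_k=q^k\nu/2$ for $0\le k\le K$. Let $Z$ consist of $0$, the numbers $1$ and $1\pm r_k$, and their negatives. Then $|Z|=4K+7$, and $g(1)\ge\nu/2$ by Lemma 3. Choose $L'\in\mathbb L$ such that $b=L'^\top\mathbf 1$ has $\|b\|_1=\beta$. Note that $\mathbf 1^\top b=0$.

*Case 1: $K\ge3\beta^{-1}\ln(2/\nu)$.* Let $T=\{j:b_j<0\}$. For $z<z'$ in $Z$, apply (6) to $L'$ and $z\mathbf 1+(z'-z)\mathbf 1_T$. This gives
$$0\le-g(z)\beta/2+g(z')-g(z).$$
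Iterating along $1<1+r_K<\dots<1+r_0$ yields $1\ge(1+\beta/2)^K\nu/2>1$, a contradiction.

*Case 2: $K\ge q^{-1}\ln(2/(\nu\beta))$.* Put $\omega_k=g(1+r_k)-g(1-r_k)$, so that $1\ge\omega_0\ge\dots\ge\omega_K\ge0$. Applying (6) to $L'$ and $\mathbf 1-r_K\operatorname{sgn}(b)$ gives

$$\omega_K\ge g(1)\beta\ge\nu\beta/2. \tag{8}$$

Now take $L$ attaining $\nu$, and put $p_c=\sum_{i\ne c}|L_{ic}|\le1$. We have
$$\sum_c(p_c-L_{cc})=\sum_{i\ne j}\big(|L_{ij}|+L_{ij}\big)\ge2\nu,$$
so $L_{cc}\le p_c-2q$ for some $c$.

For $k<K$, let $y_c=-r_k$ and $y_i=r_{k+1}\operatorname{sgn}(L_{ic})$ for $i\ne c$. The vector $d=g(\mathbf 1+y)-g(\mathbf 1-y)$ has $d_c=-\omega_k$ and $d_i=\omega_{k+1}\operatorname{sgn}(L_{ic})$ for $i\ne c$. Adding (6) for $\mathbf 1+y$ and $\mathbf 1-y$ gives
$$0\le d^\top Ly\le r_k(\omega_kL_{cc}-\omega_{k+1}p_c)+r_{k+1}\omega_k\le r_k\big(p_c(\omega_k-\omega_{k+1})-q\omega_k\big).$$
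Hence $\omega_{k+1}\le(1-q)\omega_k$. So $\omega_K<e^{-qK}\le\nu\beta/2$, which contradicts (8). $\square$

## Appendix B. Time-varying digraphs

**Proof of Theorem 3.**

*(i)$\Rightarrow$(ii).* EEP Laplacians are irreducible, so the cooperative case follows from Lemma 1. For the dissipative case we use the paracontraction argument of [9].

Let $L\in\mathbb L$ and $0\ne y\perp\mathbf 1$. The function $\|e^{-Lt}y\|^2$ is analytic and nonincreasing, and it tends to 0. It is therefore strictly decreasing.

Let $\tau$ be a dwell time. Cut the time axis into intervals $[t_j,t_{j+1})$ with lengths in $[\tau,2\tau]$, on each of which a single copy is active, with support $S_j$. By compactness there is $c>0$ with
$$\|x(t_{j+1})\|^2\le\|x(t_j)\|^2-c\,\|\Pi x_{S_j}(t_j)\|^2.$$
In particular, $\Pi x_{S_j}(t_j)\to0$.

Let $\bar x$ be a cluster point of $x(t_j)$. Take $\eta>0$ so small that, for every $S$, the norm $\|\Pi\bar x_S\|$ is either 0 or larger than $2\eta$. If $j$ is large and $\|x(t_j)-\bar x\|<\eta$, then $\Pi\bar x_{S_j}=0$. So $\bar x$ is an equilibrium of the active copy, and $\|x(t)-\bar x\|$ does not increase on $[t_j,t_{j+1}]$. By induction it never increases again, and $x(t)\to\bar x$.

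The limit is constant on every support that occurs infinitely often. Joint connectivity gives consensus.

*(i)$\Rightarrow$(iii).* In the cooperative case, the graph of each network is a union of strongly connected graphs, so Lemma 1 applies. In the dissipative case, the corank assumption and (5) show that all networks are $(\mu,0)$-dissipative for a common $\mu$. Apply Theorem 5(a), whose proof does not use the present theorem.

*(iii)$\Rightarrow$(iv).* Some network of the finite set is active for an infinite total time, and it is irreducible. So every signal is jointly connected.

*Divergence when (i) fails.* Let $M_1,\dots,M_r$ be all the copies. By Theorem 2, some $M=\sum_jc_jM_j$ with $c_j\ge0$ has an eigenvalue with negative real part. After a small perturbation we may assume that all $c_j>0$.

Run $M_j$ for time $hc_j$, cyclically in $j$. This signal is jointly connected and has a dwell time. Its period map $\Phi_h$ satisfies $(I-\Phi_h)/h\to M$ as $h\to0$. For small $h$, it therefore has an eigenvalue $1-h\lambda$ with $\operatorname{Re}\lambda<0$. Its spectral radius exceeds 1, so (ii) and (iii) fail.

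It remains to obtain EEP networks. The sum of all copies commutes with all permutations, annihilates $\mathbf 1$, and has positive trace. It is thus a positive multiple of $\Pi$. Hence $M_j+\eta\Pi$ is a network for every $\eta>0$.

On $\mathbb R^N/\operatorname{span}(\mathbf 1)$ this network acts as $M_j+\eta I$, whose eigenvalues have positive real part. Therefore $e^{-(M_j+\eta\Pi)t}\to\mathbf 1v^\top$, where $v^\top\mathbf 1=1$ and $v^\top(M_j+\eta\Pi)=0$. Solving for $v$ gives
$$v^\top=\frac1N\mathbf 1^\top\eta(M_j+\eta I)^{-1}\ \longrightarrow\ \frac1N\mathbf 1^\top\lim_{t\to\infty}e^{-M_jt}\qquad(\eta\downarrow0).$$
The matrix limit consists of a positive block and an identity block. So $v>0$ for small $\eta$, and $M_j+\eta\Pi$ is an EEP Laplacian.

For small $\eta$, replacing each $M_j$ by $M_j+\eta\Pi$ keeps the spectral radius of $\Phi_h$ above 1. So (iv) fails. $\square$

**Proof of Theorem 4.** In the first class all copies are nonexpansive for $\|\cdot\|_\infty$, and in the second for $\|\cdot\|$. This proves sufficiency.

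For necessity, given $W$ and $q\ge2$, define
$$T_W(y_1,\dots,y_q)=(Wy_q,y_1,\dots,y_{q-1}).$$
This is a permutation matrix times a copy of $W$, and its diagonal is zero. So $I-T_W$ is a Laplacian of positive trace. If $W$ has a negative entry, $I-T_W$ is not cooperative.

Suppose next that $\|W'y\|>\|y\|$ for some $W'\in\mathbb W$. Put $y_j=W'y+(j/q)(y-W'y)$ and $Y=(y_1,\dots,y_q)$. Then
$$\begin{aligned}2Y^\top(I-T_{W'})Y&=\|Y\|^2-\|T_{W'}Y\|^2+\|Y-T_{W'}Y\|^2\\&=\|y\|^2-\|W'y\|^2+\|y-W'y\|^2/q.\end{aligned}$$
This is negative for large $q$, so $I-T_{W'}$ is not dissipative.

If $\mathbb W$ lies in neither class, apply Theorem 2 to $\{I-T_W,\ I-T_{W'}\}$. We obtain copies $T_j$ of $T_W$ or $T_{W'}$ and numbers $c_j\ge0$ such that $\sum_jc_j(I-T_j)$ has eigenvalue $-1$. The convex combination $\sum_jc_jT_j/\sum_jc_j$ then has an eigenvalue larger than 1. Expanding its powers shows that the $T_j$ have joint spectral radius larger than 1.

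By the Berger–Wang theorem [16], the joint spectral radius of a finite set is the supremum of $\rho(Q)^{1/k}$ over its products $Q$ of all lengths $k$, where $\rho$ is the spectral radius. So some product $Q$ has $\rho(Q)>1$.

Conjugation by a permutation maps copies to copies. Hence $Q=PC$, where $P$ is a permutation matrix and $C$ is a product of copies of members of $\mathbb W$. Choose $k$ with $P^k=I$. Then $Q^k$ is itself a product of such copies, and $\rho(Q^k)>1$. Repeat it periodically. $\square$

## Appendix C. Tolerance to weight imbalance

Write
$$\mathcal E_t(x)=\sum_{i<j}B_{ij}(t)(x_i-x_j)^2,\qquad\mathcal D_t(x)=\sum_{i<j}B_{ij}(t)|x_i-x_j|,\qquad\Lambda=1000/\mu.$$

**Lemma 4.** *Let $L^0(\cdot)$ and $B(\cdot)$ be locally integrable, of size $N$, and satisfy (4). If $\dot x=-L^0(t)x+f(t)$ on an interval $\mathcal I$ starting at $t_0$, then*
$$\int_{\mathcal I}\mathcal D_t(x(t))\,dt\le\Lambda^{N-1}\Big(\|\Pi x(t_0)\|+\int_{\mathcal I}\|f\|\,dt\Big).$$

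*Proof.* We use induction on $N$, allowing the trivial case $N=1$. Each $\mathcal D_t$ is a seminorm. By variation of constants and Fubini's theorem, it suffices to treat $f=0$ on $[t_0,\infty)$, for arbitrary $t_0$.

Let $A_{ij}$ be the weights of $L^0$. By (4), $L^0$ is weight balanced and

$$\frac d{dt}\|\Pi x\|^2\le-2\mu\,\mathcal E_t(x). \tag{9}$$

*Step 1: choosing a gap.* Let $\sigma=\|\Pi x(t_0)\|>0$. Let $\gamma_1,\dots,\gamma_{N-1}$ be the consecutive gaps between the sorted entries of $x(t_0)$, and put $m_j=\min\{j,N-j\}$. Writing $x(t_0)$ as a constant plus a sum of step vectors gives $\sigma\le\sum_j\gamma_j\sqrt{m_j}$.

Since $\sum_jm_j^{-5/2}\le2\zeta(5/2)<3$, some $j$ has $\gamma_j\ge\sigma/(3m_j^3)$. Put $m=m_j$ and $\gamma=\sigma/(3m^3)$. An empty interval $(a,a+\gamma)$ then separates the agents into sets $C_1,C_2$, each of size at most $N-m$.

Let $t_1$ be the first time that an agent reaches $[a+\gamma/4,\ a+3\gamma/4]$. Put $\sigma_1=\|\Pi x(t_1)\|$ if $t_1<\infty$, and $\sigma_1=0$ otherwise. Define
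$$\theta=\frac{\sigma^2-\sigma_1^2}{\mu\gamma^2},\qquad w(t)=\sum_{i\in C_1,\,j\in C_2}B_{ij}(t).$$
Before $t_1$ the two groups are at least $\gamma/2$ apart, so (9) gives

$$\int_{t_0}^{t_1}w\,dt\le2\theta. \tag{10}$$

*Step 2: entering the gap costs energy.* We claim that $\theta\ge1/16$. This is clear if $t_1=\infty$.

Otherwise let $\phi$ vanish outside $[a,a+\gamma]$. On the first quarter, the middle half and the last quarter of that interval, let $\phi(z)$ equal, respectively,
$$(z-a)^2,\qquad\gamma^2/8-(z-a-\gamma/2)^2,\qquad(a+\gamma-z)^2.$$
Then $\phi'$ is 2-Lipschitz. Weight balance gives $\sum_{i\ne j}A_{ij}(\phi(x_j)-\phi(x_i))=0$, and so
$$\frac d{dt}\sum_i\phi(x_i)=-\sum_{i\ne j}A_{ij}\big[\phi(x_j)-\phi(x_i)-\phi'(x_i)(x_j-x_i)\big]\le2\mathcal E_t(x).$$
The sum $\sum_i\phi(x_i)$ is 0 at $t_0$ and at least $\gamma^2/16$ at $t_1$. By (9), $\gamma^2/16\le(\sigma^2-\sigma_1^2)/\mu$, which is the claim.

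*Step 3: motion inside the groups.* Fix $p\in C_1$. Let $F:\mathbb R^{C_1}\to\mathbb R^N$ extend a vector $z$ by the value $z_p$ on $C_2$. Put $L'=F^\top L^0F$ and $B'=F^\top BF$.

The pair $(L',B')$ satisfies (4) on $C_1$. The entry bounds follow from the triangle inequality, and the quadratic inequality is (4) evaluated at $Fz$. Also $L'\mathbf 1=0$, and $B'_{ij}\ge B_{ij}$ for distinct $i,j\in C_1$.

The vector $z=x_{C_1}$ solves $\dot z=-L'z+f'$, where $f'=L'z-(L^0x)_{C_1}$. Edges inside $C_1$ cancel in $f'$, and edges inside $C_2$ contribute nothing. Edges between the groups have total absolute weight at most $2w$ in the first term and at most $w$ in the second. All differences $|x_i-x_j|$ are at most $\sqrt2\sigma$. Thus $\|f'\|\le3\sqrt2\,\sigma w\le5\sigma w$.

By the induction hypothesis, (10) and Step 2, the pairs inside $C_1$ contribute at most
$$\Lambda^{N-m-1}\sigma(1+10\theta)\le26\,\Lambda^{N-m-1}\sigma\theta$$
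to $\int_{t_0}^{t_1}\mathcal D_t(x)\,dt$. The same bound holds for $C_2$. By (10), the pairs between the groups contribute at most $3\sigma\theta$.

Now $\sigma\theta\le18m^6(\sigma-\sigma_1)/\mu$ and $m^6\le64^{m-1}\le\Lambda^{m-1}$. Therefore
$$\int_{t_0}^{t_1}\mathcal D_t(x)\,dt\le\frac{990\,m^6}\mu\,\Lambda^{N-m-1}(\sigma-\sigma_1)\le\Lambda^{N-1}(\sigma-\sigma_1).$$

*Step 4: summation.* Repeat the construction from $t_1$, stopping if $t_1=\infty$ or $\sigma_1=0$. The bounds telescope to at most $\Lambda^{N-1}\sigma$.

By Step 2, each finite interval multiplies $\|\Pi x\|^2$ by at most $1-\mu/(144N^6)$. If the intervals accumulate at a finite time, then $\Pi x=0$ from that time on, and the remaining integral is zero. $\square$

**Proof of Theorem 5(a).** Write (1) as $\dot x=-L^0x+f$ with $f=(L^0-L)x$. Then $\|f\|\le2\varepsilon\mathcal D_t(x)$, and $2\varepsilon\Lambda^{N-1}\le1/2$. Applying Lemma 4 on bounded intervals and absorbing the term in $f$ gives
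$$\int_{t_0}^\infty\mathcal D_t(x)\,dt\le2\Lambda^{N-1}\|\Pi x(t_0)\|.$$
Since $\|\dot x\|\le4\mathcal D_t(x)$, every solution converges. Moreover, the transition matrices $\Phi(t,s)$ are bounded uniformly in $t\ge s$.

If $\int_0^\infty(|L_{ij}|+|L_{ji}|)\,dt=\infty$, then $\int_0^\infty B_{ij}\,dt=\infty$, so $x_i$ and $x_j$ have the same limit. Thus joint connectivity implies consensus.

If joint connectivity fails, some proper nonempty $S\subset[N]$ has $\int_0^\infty\|L(t)\mathbf 1_S\|\,dt<\infty$. The solution with $x(t_0)=\mathbf 1_S$ satisfies
$$x(t)-\mathbf 1_S=-\int_{t_0}^t\Phi(t,s)L(s)\mathbf 1_S\,ds.$$
For large $t_0$ it stays within $1/4$ of $\mathbf 1_S$. It extends backward to time 0 and does not reach consensus. $\square$

**Proof of Theorem 5(b).** Let $x_k=\mu^{k-1}$ for $k<N$, and $x_N=0$. The following Laplacians are $(\mu,\varepsilon)$-dissipative, with $B_{ij}=1$ on the pairs involved:

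1. an undirected edge of weight 1 between any two agents;
2. for $k\le N-2$, the triangle $\{k,k+1,N\}$ with weights $\mu+\frac12$ in one cyclic direction and $\mu-\frac12$ in the other, in either orientation;
3. the pair with weights $A_{N-1,N}=\mu$ and $A_{N,N-1}=\mu-\varepsilon$.

Suppose that no nonnegative combination $M$ of these has $Mx\in-x+\operatorname{span}(\mathbf 1)$. Farkas' lemma gives $h\ne0$ with $\mathbf 1^\top h=0$ and $h^\top Lx\ge0$ for every listed $L$. Put $d_k=h_k-h_N$.

The edges give $d_1\ge\dots\ge d_N=0$. Hence $d_1>0$ and $h_N=-\frac1N\sum_kd_k\le-d_1/N$.

The symmetric part of a triangle contributes at most $2\mu d_kx_k$ to $h^\top Lx$. Its skew part contributes $\pm\frac12(d_kx_{k+1}-d_{k+1}x_k)$. Taking the plus sign gives $d_{k+1}\le5\mu d_k$.

The last pair gives $\mu d_{N-1}+\varepsilon h_N\ge0$. Together these inequalities imply
$$\varepsilon\le N\mu(5\mu)^{N-2}<(10\mu)^{N-1},$$
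a contradiction.

So $Mx=-x+c\mathbf 1$ for some $M$ and $c$, and $x-c\mathbf 1$ is an eigenvector with eigenvalue $-1$. For small $\eta>0$, the Laplacian $M+\eta\Pi$ is $(\mu,\varepsilon)$-dissipative, has no zero weight, and has eigenvalue $-1+\eta$. $\square$

**Proof of Theorem 6.** The EEP property is open among Laplacians, by continuity of the spectrum and of the left eigenvector of the simple eigenvalue 0. Near $\bar L$, the parameter $\nu(L)$ is bounded away from 0 in case (a), and $\beta(L)$ is in case (b). The other parameter tends to 0 as $L\to\bar L$. Both upper bounds therefore follow from Theorem 3 and (3). For the lower bounds, normalize $|L|=1$.

*(a)* Write $L=\Pi L+\mathbf 1b^\top/n$, where $b=L^\top\mathbf 1$. Near $\bar L$ we have $x^\top\Pi Lx\ge\lambda\|\Pi x\|^2$ for a fixed $\lambda>0$. The entries of $\Pi L$ have modulus at most 1. So all copies of $L$ are $(\lambda/n,\beta(L))$-dissipative. Theorem 5(a) gives consensus for all jointly connected signals whenever $\beta(L)\le(\lambda/(4000n))^{N-1}$. This proves the lower bound.

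*(b)* We use the geometrically weighted sorted sums of [5]. Near $\bar L$, the weights that are positive in $\bar L$ are at least a fixed $\alpha\in(0,1]$. Put $\kappa=2/\alpha$, and suppose $2n^2\kappa^N\nu(L)\le1$. Let $V(x)$ be the maximum of $w^\top x$ over all rearrangements $w$ of $(\kappa,\kappa^2,\dots,\kappa^N)$.

For almost all $t$ we have $\dot V=-w_S^\top Lx_S$, where $w$ is a maximizer and $S$ is the ordered support of the active copy. The vector $x_S$ is a constant plus a nonnegative combination of indicators of its proper upper level sets $T$. The coefficients sum to $r=\max x_S-\min x_S$.

For such a $T$, let $\omega=\min_{i\in T}w_i\ge\kappa$. Then $w_j\le\omega/\kappa$ on $S\setminus T$. By irreducibility of $\bar L$, some weight $A_{ij}$ with $i\in T$ and $j\in S\setminus T$ is at least $\alpha$. Hence
$$w_S^\top L\mathbf 1_T=\sum_{i\in T,\ j\in S\setminus T}(w_iA_{ij}-w_jA_{ji})\ge\omega\alpha-n^2\kappa^N\nu(L)-\frac\omega\kappa\ge\frac12.$$

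So $\dot V\le-r/2$, and the same holds along the solution $-x$. Since $V(x)+V(-x)\ge0$, we obtain $\int_0^\infty r\,dt<\infty$. As $\|\dot x\|_1\le r$, the solution converges. Its limit is constant on every support that is active for an infinite total time. Joint connectivity gives consensus, which proves the lower bound. $\square$
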